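# High-Dimensional Tensor Regression With Combined Structures: An Entropy Formula for the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficient tensor of a regression may be sparse by elements, fibers or slices, and of low rank by modes or slices. We ask how well it can be estimated when several of these structures hold at once, along arbitrary modes. For fixed order, Gaussian noise and a well-conditioned Gaussian design, we answer this for every combination, up to polylogarithmic factors. The minimax squared error is $\eta^2m/n$, where $\eta^2$ is the noise variance and $m$ is the size of the largest support on which every tensor obeys the constraints. The upper bound requires the sample size $n$ to exceed $m$ by a polylogarithmic factor, and its estimator is not claimed to be efficient. When all parameters are powers of $d$, the exponent of $m$ is a maximum over the cone of almost entropic functions. For sparsity alone, or slice-wise low-rankness alone, this exponent is explicit and piecewise linear. Slice-wise sparsity and slice-wise low-rankness together can encode membership in the whole cone. Hence, for every order $M\ge8$, their minimax exponent is not piecewise linear. By a theorem of Yashfe, comparing it with a given rational number is undecidable when the order is part of the input.

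## 1 INTRODUCTION

A tensor regression usually has far more coefficients than observations, so its accuracy depends on the structure assumed for them. Five structures are standard: element-wise, fiber-wise and slice-wise sparsity, and mode-wise and slice-wise low-rankness. Raskutti et al. (2019) analyzed convex penalties for them. Anonymous (2025) formulated non-convex penalties for all five, for any order and any choice of modes, and took the oracle that knows the support as the benchmark. That work imposes one structure at a time. A tensor of order $M$, however, has $\binom M2$ families of slices, and each family can be both sparse and of low rank.

Particular combinations have been studied. Chen et al. (2019) treat sparse and low-rank slices in one orientation. Zhang and Han (2019) and Ahmed et al. (2020) combine low Tucker rank with sparsity, and Huang et al. (2026) allow some modes to be low-rank and others sparse. Oymak et al. (2015) and Mu et al. (2014) show that sums of convex penalties can miss the gain from simultaneous structures. Varieties defined by minors of slices also occur in algebraic statistics (Swanson and Taylor, 2013; Clarke et al., 2020). We know of no result that gives the rate for a general combination.

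In this paper, we determine that rate up to polylogarithmic factors, for fixed order, Gaussian design and noise, and sufficiently many samples. It is the rate of the hardest support oracle that the model contains (Theorem 1). Its exponent solves an optimization problem over entropy functions (Theorem 2). Familiar rates, such as $r^3+rd$ for Tucker rank $r$, are built from monomials by sums, maxima and minima. From order eight on, no such formula describes slice-wise sparsity combined with slice-wise low-rankness (Theorem 3 and Corollary 3). With unbounded order, no algorithm decides whether the exponent reaches a given value (Corollary 4).

The main difficulty is the upper bound in Theorem 1. The model contains dense tensors, whose nonzero slices can far outnumber the degrees of freedom, so a description cannot spend even one bit per slice. We let each slice predict its own entries by cross approximation (Goreinov et al., 1997). We combine the predictions by the sleeping-experts method (Blum, 1997; Freund et al., 1997) and store only the mistakes, as in sample compression (Floyd and Warmuth, 1995). The key point is that the set of mistakes nearly satisfies all the constraints at once.

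The passage from supports to entropies follows Chan and Yeung (2002) and the size bounds for database queries of Atserias et al. (2013), Gogacz and Toruńczyk (2017) and Abo Khamis et al. (2017). Theorem 3 is similar in spirit to the encoding of entropy functions in networks by Chan and Grant (2008). Its obstacle is that a slice constraint sees only sets that omit at most two modes.

**Notations.** Let $V=[M]=\{1,\dots,M\}$ with $M\ge3$, let $\Omega=[d_1]\times\dots\times[d_M]$, and let $D=|\Omega|$. Tensors are elements of $\mathbb R^\Omega$, with Frobenius norm $\|\cdot\|_{\mathrm F}$. For $x\in\Omega$ and $J\subseteq V$, put $x_J=(x_k)_{k\in J}$. The pseudoinverse of a matrix $\mathbf B$ is $\mathbf B^+$. For a set function $h$, we write $h(jk)=h(\{j,k\})$ and $h(I\mid K)=h(I\cup K)-h(K)$.

A *polymatroid* is a monotone submodular set function that vanishes at $\emptyset$. A set function is *entropic* if it is $T\mapsto H(X_T)$, the Shannon entropies of a finitely valued random vector. Limits of entropic functions on $[\nu]$ are *almost entropic* and form the set $\overline{\Gamma}{}^*_\nu$. Unmarked logarithms are natural.

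## 2 PROBLEM FORMULATION

This section puts the five structures in a common form and defines the estimator.

### 2.1 Tensor Regression Model

For some $1\le N\le M$, we observe
$$\mathcal Y^{(i)}=\langle\mathcal A^*,\mathcal X^{(i)}\rangle+\mathcal E^{(i)},\qquad i=1,\dots,n.\tag{1}$$
Here $\mathcal A^*\in\mathbb R^\Omega$, the covariates lie in $\mathbb R^{d_1\times\dots\times d_N}$, and the product contracts the first $N$ modes. Stacking the samples gives $\mathcal Y=\mathfrak X\mathcal A^*+\mathcal E$. The loss is $L(\mathcal A)=\|\mathcal Y-\mathfrak X\mathcal A\|_{\mathrm F}^2/(2n)$.

### 2.2 Structural Constraints

Each constraint $c$ has a positive integer bound $b_c$. It divides $\Omega$ into *blocks*, and each block contains *lines*.

#### 2.2.1 Sparsity Constraints

For nonempty $J\subseteq V$, the constraint $c=J$ says that $x_J$ takes at most $b_c$ values on the support of $\mathcal A$. Its only block is $\Omega$, and a line is the set of points with a given $x_J$. The choices $J=V$, $V\setminus\{k\}$ and $V\setminus\{j,k\}$ give element-wise, fiber-wise and slice-wise sparsity.

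#### 2.2.2 Low-rankness Constraints

Let $I,J\subseteq V$ be disjoint and nonempty, and put $K=V\setminus(I\cup J)$. A block of $c=(I,J)$ is the set of points with a given $x_K$. We view it as a matrix with rows $x_I$ and columns $x_J$, and these rows and columns are its lines. The constraint says that $\mathcal A$ has rank at most $b_c$ on every block. The choices $(\{k\},V\setminus\{k\})$ and $(\{j\},\{k\})$ give mode-wise and slice-wise low-rankness.

### 2.3 Proposed Estimator

Let $q\le2^M+3^M$ be the number of constraints. A *profile* $\mathbf b=(b_c)$ lists all their bounds, and $\Theta(\mathbf b)$ is the closed cone of tensors that obey them. A constraint is omitted by taking $b_c=D$, and larger bounds are identified with $D$.

For $t\ge1$, call $S\subseteq\Omega$ *$t$-thin for $c$* if its part in each block of $c$ is covered by at most $tb_c$ lines. The *oracle dimension* is
$$m(\mathbf b)=\max\{|S|:\ S\text{ is 1-thin for every }c\}.$$
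A matrix supported on $r$ lines has rank at most $r$, so every such $S$ satisfies $\mathbb R^S\subseteq\Theta(\mathbf b)$. König's theorem gives the converse. Thus $m(\mathbf b)$ is the dimension of the largest coordinate subspace in the model.

Let $m(\mathcal A)$ be the oracle dimension of the smallest profile that $\mathcal A$ obeys. We consider
$$\hat{\mathcal A}\in\arg\min_{\mathcal A\in\mathbb R^\Omega}\ L(\mathcal A)+\lambda\,m(\mathcal A).\tag{2}$$
This non-convex estimator needs no knowledge of which structures are present.

## 3 MAIN THEORY

We first state the general bounds and then specialize them. Proofs are in the appendices.

### 3.1 Technical Assumptions

**Assumption 1.** *The concatenated covariates form a centered Gaussian vector whose covariance has eigenvalues in $[1/\kappa,\kappa]$.*

**Assumption 2.** *The noise entries are i.i.d. $\mathbb N(0,\eta^2)$ with $\eta>0$, and are independent of the covariates.*

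These are the design and noise conditions of Raskutti et al. (2019). No incoherence or minimum signal strength is needed. We measure difficulty by the minimax median squared error
$$\mathfrak R_n(\mathbf b)=\inf\Big\{z:\ \text{some estimator }\tilde{\mathcal A}\text{ has }\sup_{\mathcal A^*\in\Theta(\mathbf b)}\mathbb P\big(\|\tilde{\mathcal A}-\mathcal A^*\|_{\mathrm F}^2>z\big)\le\tfrac12\Big\}.$$

### 3.2 Statistical Error Analysis

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There are an absolute constant $C_0$ and constants $C_1(M)$ and $C(M,\kappa)$ with the following property. Put $\omega=C_1\log^{C_1}(eD)$ and $\lambda=C_0\eta^2\omega/n$. Let $\mathbf b$ be any profile, let $m=m(\mathbf b)$, and assume $n\ge C\omega m$.*

*For every $\mathcal A^*\in\Theta(\mathbf b)$, with probability at least $1-e^{-\omega m}$, problem (2) has a solution, and every solution satisfies $\|\hat{\mathcal A}-\mathcal A^*\|_{\mathrm F}^2\le C\omega\eta^2m/n$. Moreover,*
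$$\frac1{400\kappa}\cdot\frac{\eta^2m}{n}\ \le\ \mathfrak R_n(\mathbf b)\ \le\ C\omega\cdot\frac{\eta^2m}{n}.\tag{3}$$
*The lower bound holds for every $n$.*

To extract the polynomial order of the rate, fix $M$ and $\kappa$, and let
$$d_k=\lceil d^{a_k}\rceil,\qquad b_c=\lceil d^{\beta_c}\rceil,\qquad d\to\infty.$$
The exponents $a_k,\beta_c\ge0$ are fixed, and omitted constraints have $\beta_c=\infty$. Define
$$\gamma=\max\left\{h(V):\ \begin{array}{ll}h\in\overline{\Gamma}{}^*_M,\quad h(k)\le a_k&\text{for all }k,\\ h(J)\le\beta_c&\text{for all }c=J,\\ \min\{h(I\mid K),\,h(J\mid K)\}\le\beta_c&\text{for all }c=(I,J)\end{array}\right\}.\tag{4}$$
The feasible set is compact and contains $0$.

**Theorem 2.** *In this regime $m(\mathbf b)=d^{\gamma+o(1)}$. Hence, under Assumptions 1 and 2, if $n\ge d^{\gamma+\epsilon}$ for a fixed $\epsilon>0$, then*
$$\mathfrak R_n(\mathbf b)=\frac{\eta^2}{n}\,d^{\gamma+o(1)}.$$

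We call $\gamma$ the *minimax exponent*. For $M=3$ it is the largest value of finitely many linear programs, since $\overline{\Gamma}{}^*_3$ is the cone of polymatroids. Two further cases are explicit in every order.

**Corollary 1 (Sparsity alone).** *If only sparsity constraints are imposed, then*
$$\gamma=\max\Big\{\sum_ky_k:\ 0\le y_k\le a_k\ \text{for all }k,\quad\sum_{k\in J}y_k\le\beta_J\ \text{for all }J\Big\}.$$

This is the linear program of Atserias et al. (2013). For example, let all $d_k=d$, and allow $s\le d^{M-1}$ nonzero fibers along a mode. One such constraint gives oracle dimension $ds$. All $M$ together give the Loomis–Whitney value $s^{M/(M-1)}d^{o(1)}$.

**Corollary 2 (Slice-wise low-rankness alone).** *Suppose that the only constraints bound the ranks of the mode-$(j,k)$ slices by $\lceil d^{\rho_{jk}}\rceil$, for the edges $\{j,k\}$ of a graph on $V$. Given an orientation of the graph, give the arc $k\to j$ the weight $\max\{a_j-\rho_{jk},0\}$. Let $\mathrm{in}(k)$ and $\mathrm{out}(k)$ be the largest weights entering and leaving $k$, or zero if there are none. Then*
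$$\gamma=\sum_ka_k-\min_{\text{orientations}}\ \max_k\,\{\mathrm{in}(k)+\mathrm{out}(k)\}.$$

### 3.3 Slice-wise Sparsity With Slice-wise Low-rankness

Now let all $d_k=d$. For each pair $\{j,k\}$, allow at most $\lceil d^{\sigma_{jk}}\rceil$ nonzero mode-$(j,k)$ slices, each of rank at most $\lceil d^{\rho_{jk}}\rceil$. Impose nothing else, and write $\gamma_M(\sigma,\rho)$ for the minimax exponent.

Let $f$ be a polymatroid on $[\nu]$, $\nu\ge2$, scaled so that $\sum_if(i)\le1$. Its dual
$$f^*(T)=\sum_{i\in T}f(i)-f(T\mid[\nu]\setminus T)$$
is a polymatroid with values in $[0,1]$.

Split $[\nu]$ into halves of sizes $\lceil\nu/2\rceil$ and $\lfloor\nu/2\rfloor$, and take $M\ge2^{\lceil\nu/2\rceil}+2^{\lfloor\nu/2\rfloor}$. We give each mode $k$ a label $T_k\subseteq[\nu]$. A first group of modes receives all subsets of the first half, and a second group receives all subsets of the second half. Any remaining modes join the first group with label $\emptyset$. Set
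$$\begin{aligned}\sigma_{jk}&=M-2-f^*([\nu])+f^*(T_j\cup T_k),\\ \rho_{jk}&=1-f^*(T_j\cup T_k)+\min\{f^*(T_j),f^*(T_k)\}.\end{aligned}\tag{5}$$

**Theorem 3.** *With these parameters, $\gamma_M(\sigma,\rho)\le M-f^*([\nu])$. Equality holds if and only if $f$ is almost entropic.*

Thus the minimax rates of these models determine every linear inequality satisfied by Shannon entropy.

**Corollary 3 (No finite rate formula).** *For every $M\ge8$, the function $\gamma_M$ is not piecewise linear with finitely many polyhedral pieces. In particular, no finite expression formed from $d$, the bounds $b_c$ and positive constants by sums, products, real powers, maxima and minima equals $d^{\gamma_M(\sigma,\rho)+o(1)}$ for all $(\sigma,\rho)$.*

The next statement relies on the preprint of Yashfe (2025), quoted as (F4) in Appendix A.

**Corollary 4 (Undecidability).** *No algorithm, given $M$ and rational $\sigma,\rho,z$, decides whether $\gamma_M(\sigma,\rho)\ge z$.*

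By Corollaries 1 and 2, neither phenomenon occurs with only one of the two slice-wise structures.

## 4 CONCLUSIONS AND FUTURE DIRECTIONS

In the Gaussian model of fixed order, and with enough samples, every combination of the five structures has the rate of its hardest support oracle, up to polylogarithmic factors. Evaluating this rate in general is as hard as recognizing almost entropic functions.

Three questions remain. Our power of the logarithm is large, and specialized analyses are sharper for the models they cover, so one may ask whether a single logarithm always suffices. We do not know whether $\gamma_M$ is piecewise linear for $4\le M\le7$. We also give no efficient algorithm for (2), and the best polynomial-time rate for a general profile is open.

# Supplementary Materials

## A Background

Besides Gaussian concentration and Dudley's entropy bound, we use four results.

- **(F1)** $\overline{\Gamma}{}^*_\nu$ is a convex cone of polymatroids, and for $\nu=3$ it contains all polymatroids (Zhang and Yeung, 1997).
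- **(F2)** $\overline{\Gamma}{}^*_4$ is not polyhedral (Matúš, 2007).
- **(F3)** If $h$ is almost entropic, then so is its *tight part* $T\mapsto h(T)-\sum_{i\in T}h(i\mid[\nu]\setminus\{i\})$ (Matúš and Csirmaz, 2016).
- **(F4)** No algorithm decides, given $\nu$ and an integer-valued set function on $[\nu]$, whether that function is almost entropic (Yashfe, 2025).

Functions $T\mapsto\sum_{i\in T}y_i$ with all $y_i\ge0$ are called *modular*. Independent variables show that they are entropic. Conditioning also preserves almost entropic functions, by (F1), because conditional entropy is an average of entropies.

For a polymatroid $h$ on $V$ with $h(k)\le a_k$, define
$$u(W)=\sum_{k\in W}a_k-h(W\mid V\setminus W).\tag{6}$$
This function is submodular because $W\mapsto h(V\setminus W)$ is. Adding $k$ to $W$ changes it by at least $a_k-h(k)\ge0$. So $u$ is a polymatroid. Substitution gives
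$$\begin{aligned}h(V)&=\textstyle\sum_la_l-u(V),\\ h(V\setminus\{j,k\})&=\textstyle\sum_{l\ne j,k}a_l-u(V)+u(jk),\\ h(j\mid V\setminus\{j,k\})&=a_j-u(jk)+u(k).\end{aligned}\tag{7}$$

## B Proof of Theorem 1

In Lemmas 1–5, the profile $\mathbf b$ is arbitrary and $m=m(\mathbf b)$.

**Lemma 1.** *If $S$ is $t$-thin for every constraint, then $|S|\le t^qm$.*

*Proof.* Treat the constraints one at a time. In each block of $c$, assign every remaining point to one covering line. Keep only the points assigned to the $b_c$ lines that received the most. This keeps at least a $1/t$ fraction of the points and makes the set 1-thin for $c$. Thinness passes to subsets, so the final set is 1-thin for all constraints. □

In the next lemma, $E_c$ stands for the set on which the predictions made by $c$ may be wrong. The lemma says that one small set $F$ tells us which constraint to trust at every other point.

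**Lemma 2.** *Fix $Y\subseteq\Omega$ and $t\ge\log(qD)$. To each $F\subseteq Y$ one can associate a map $c_F$ from $Y\setminus F$ to the constraints so that the following holds. Whenever sets $E_c\subseteq Y$ are given, each $t$-thin for its own constraint $c$, there is an $F$ with*
$$|F|\le(10qt)^qm\qquad\text{and}\qquad x\notin E_{c_F(x)}\ \text{ for all }x\in Y\setminus F.$$

*Proof.* An *expert* is a pair $(c,B)$, where $B$ is a block of $c$. Each expert starts with weight one and no retired lines. Given $F$, scan $Y$ in a fixed order.

At a point $x$, an expert is *awake* if its block contains $x$ and none of its retired lines does. At most $q$ experts are awake. The heaviest of them is the *leader*, with ties broken in a fixed order.

- If $x\notin F$, let $c_F(x)$ be the leader's constraint, or any fixed constraint if there is no leader. Change nothing.
- If $x\in F$ and there is a leader, it retires its one or two lines through $x$ and halves its weight. Every other awake expert multiplies its weight by $1+1/(2q)$.

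This defines $c_F$ without reference to the sets $E_c$. A leader of weight $w$ loses $w/2$, while the others gain at most $(q-1)w/(2q)$. So the total weight never exceeds its initial value, which is at most $qD$.

Given the sets $E_c$, build $F$ during the scan. Include $x$ exactly when there is no leader, or when $x\in E_c$ for the leader's constraint $c$. The second conclusion then holds by construction.

Fix an expert $(c,B)$ and a cover of $E_c\cap B$ by at most $tb_c$ lines. Whenever this expert leads at a point of $F$, it retires a line of the cover that was not retired before. This happens at most $tb_c$ times, so it retires at most $2tb_c$ lines.

Suppose that it is awake without leading at $z$ points of $F$. Its final weight shows that
$$2^{-tb_c}\big(1+1/(2q)\big)^z\le qD.$$
Since $\log(1+1/(2q))\ge1/(4q)$, we get $z\le4q(tb_c+\log(qD))\le8qtb_c$.

Every other point of $F\cap B$ lies on a retired line. Hence $F\cap B$ is covered by at most $2tb_c+z\le10qtb_c$ lines. Thus $F$ is $10qt$-thin for every constraint, and Lemma 1 applies. □

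We next show that random subsets of the indices span almost all rows. The one-mode argument is a form of the sampling lemma of Karger et al. (1995).

**Lemma 3.** *Let vectors $v_y$, indexed by a finite product $U=U_1\times\dots\times U_i$, span a space of dimension at most $r$. Let $O_k\subseteq U_k$ be independent uniformly random subsets. Call $y$ old if some $y_k\in O_k$. Call $y$ novel if $v_y$ is outside the span of the vectors with old indices. For $\theta>0$, with probability at least $1-i|U|e^{-\theta}$, at most $(4\theta+4)^ir$ indices are novel.*

*Proof.* We use induction on $i$. The cases $i=0$, $r=0$ and $U=\emptyset$ are immediate.

For $a\in U_1$, let $W_a$ be the span of the vectors with $y_1=a$. Put
$$W=\sum_{a\in O_1}W_a,\qquad r_a=\dim(W_a+W)-\dim W.$$
Reveal $O_1$ in a fixed order. Let $g_a$ be the dimension that $W_a$ adds to the sum of the previously selected spaces. This is determined before $a$ is revealed. Also $r_a\le g_a\le r$ and $\sum_{a\in O_1}g_a\le r$.

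By convexity, $(e^{z/4}+e^{-3z/4})/2\le1$ on $[0,1]$. Successive conditioning therefore gives
$$\mathbb E\exp\Big(\sum_a\big(\tfrac14-\mathbf 1_{a\in O_1}\big)\frac{g_a}{r}\Big)\le1.$$
By Markov's inequality, $\sum_ar_a\le(4\theta+4)r$ except with probability $e^{-\theta}$.

Now condition on $O_1$. For each $a$, apply the induction hypothesis to the vectors $v_{(a,y')}$ modulo $W$, which span $r_a$ dimensions. If $(a,y')$ is novel, then $y'$ is novel in this quotient. So at most $(4\theta+4)^{i-1}\sum_ar_a$ indices are novel, except with further probability $(i-1)|U|e^{-\theta}$. □

Set
$$\Lambda=\lceil\log_2(4MD)\rceil,\qquad\theta=\log(8MqD^2\Lambda^M),\qquad t=2(4\theta+4)^M,$$
$$\bar m=\Lambda^M(10qt)^qm,\qquad\Delta=(5D^2)^{\Lambda^M}.$$
For fixed $M$, both $\bar m/m$ and $\log\Delta$ are bounded by a polynomial in $\log(eD)$.

**Lemma 4.** *In any finite list of tensors from $\Theta(\mathbf b)$, a fraction at least $\frac12(D+1)^{-\bar m}$ lies in the closure of the image of a single polynomial map. This map has at most $\bar m+\Lambda^M+1$ variables and degree at most $\Delta+1$.*

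*Proof.* **Cells.** Put $U_k^0=[d_k]$. Obtain $U_k^{l+1}$ by keeping each element of $U_k^l$ independently with probability $1/2$, independently across modes. With probability at least $3/4$, all $U_k^\Lambda$ are empty. In that case $\Omega$ is partitioned into the cells
$$Y_\ell=\prod_k\big(U_k^{\ell_k}\setminus U_k^{\ell_k+1}\big),\qquad\ell\in\{0,\dots,\Lambda-1\}^M.$$
Order the cells by decreasing $\sum_k\ell_k$, breaking ties in a fixed way.

**Predictions.** Fix $\mathcal A\in\Theta(\mathbf b)$ and $x\in Y_\ell$. A sparsity constraint predicts the value $0$ at $x$. Its errors lie in the support of $\mathcal A$, which is 1-thin for that constraint.

For a rank constraint $(I,J)$, let $\mathbf B$ be the block of $\mathcal A$ through $x$, restricted to rows in $\prod_{k\in I}U_k^{\ell_k}$ and columns in $\prod_{k\in J}U_k^{\ell_k}$. Define its old and novel rows and columns as in Lemma 3, with $O_k=U_k^{\ell_k+1}$. Let $O$ and $O'$ be the sets of old rows and old columns. The prediction is
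$$\mathbf B_{x_I,O'}\,\mathbf B_{O,O'}^+\,\mathbf B_{O,x_J},\tag{8}$$
read as zero if $O$ or $O'$ is empty. It uses only entries from earlier cells.

Suppose that neither the row $x_I$ nor the column $x_J$ is novel. Then $\mathbf B_{x_I,\cdot}=\alpha^\top\mathbf B_{O,\cdot}$ and $\mathbf B_{\cdot,x_J}=\mathbf B_{\cdot,O'}\alpha'$ for some vectors $\alpha,\alpha'$. Both (8) and $\mathcal A_x$ equal $\alpha^\top\mathbf B_{O,O'}\alpha'$, so the prediction is correct.

For each $\ell$, condition on the sets $U_k^{\ell_k}$ and apply Lemma 3 to the rows and to the columns of every block of every rank constraint. There are at most $2qD\Lambda^M$ applications, each failing with probability at most $MDe^{-\theta}$. The total failure probability is at most $1/4$.

Hence, with probability at least $1/2$, the cells partition $\Omega$ and, in each cell, the errors of each $c$ are $t$-thin for $c$. By averaging, one choice of the sets $U_k^l$ has this property for at least half of the list. Fix that choice.

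**Selection.** For each tensor in this half, apply Lemma 2 in every cell, and let $F$ be the union of the resulting sets. Then $|F|\le\bar m$. The set $F$ alone determines, at each $x\notin F$, a constraint whose prediction is correct. There are at most $(D+1)^{\bar m}$ possible sets $F$. Keep the tensors that give the most frequent one.

**Parametrization.** For $z\in\mathbb R^F$ and positive numbers $\delta=(\delta_\ell)$, define a tensor $\Phi(z,\delta)$ cell by cell. At $x\in F$, use $z_x$. Elsewhere, use the selected prediction, computed from the entries already constructed. In cell $\ell$, replace $\mathbf B_{O,O'}^+$ in (8) by
$$\mathbf B_{O,O'}^\top\big(\mathbf B_{O,O'}\mathbf B_{O,O'}^\top+\delta_\ell\mathbf I\big)^{-1}.$$

Every kept tensor $\mathcal A$ lies in the closure of the image of $\Phi$. To see this, take $z=\mathcal A|_F$ and use induction over the cells. With exact earlier entries, the modified predictions converge to the entries of $\mathcal A$ as $\delta_\ell\downarrow0$. Once a small $\delta_\ell>0$ is fixed, they are continuous in the earlier entries. Those entries can be approximated arbitrarily well using only the earlier components of $\delta$.

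It remains to bound the degree. Suppose that the earlier entries are $p_x/p_0$, for polynomials in $(z,\delta)$ of degree at most $g\ge1$, with $p_0>0$ for positive $\delta$. Write $\mathbf P$ for the matrix of numerators. A modified prediction equals
$$\frac{\mathbf P_{x_I,O'}\,\mathbf P_{O,O'}^\top\operatorname{adj}(\mathbf W_x)\,\mathbf P_{O,x_J}}{p_0\det\mathbf W_x},\qquad\mathbf W_x=\mathbf P_{O,O'}\mathbf P_{O,O'}^\top+\delta_\ell p_0^2\,\mathbf I.$$
Both its numerator and $\det\mathbf W_x$ have degree at most $3Dg$. Over the positive common denominator $p_0\prod_x\det\mathbf W_x$, all degrees after this cell are at most $5D^2g$.

There are $\Lambda^M$ cells, so $\Phi=(p_x/p_0)_{x\in\Omega}$ with degrees at most $\Delta$. The image of the polynomial map $(z,\delta,\xi)\mapsto(\xi p_x(z,\delta))_x$ contains that of $\Phi$. □

We now turn this into a packing bound. We use the rank argument for powers of a Gram matrix (see Alon, 2009). Zhang and Kileel (2023) give related bounds for polynomial images.

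**Lemma 5.** *For a suitable $C_1(M)$, the following holds for every tensor $\mathcal A^*$, every linear map $\mathfrak L$ into a Euclidean space, and every $0<\epsilon\le1$. Any $\epsilon$-separated set of unit vectors in $\mathfrak L(\Theta(\mathbf b)+\mathbb R\mathcal A^*)$ has at most $(e/\epsilon)^{\omega m}$ elements.*

*Proof.* Take $P$ such vectors and write them as $y_i=\mathfrak L(\mathcal A_i+\alpha_i\mathcal A^*)$. Apply Lemma 4 to the $\mathcal A_i$, and add one variable for $\alpha$. Then $P'\ge\frac12P(D+1)^{-\bar m}$ of the $y_i$ lie in the closure of the image of a polynomial map $\Psi$. This map has $v\le\bar m+\Lambda^M+2$ variables and degree at most $\Delta+1$.

Suppose that $P'\ge3$, and put $w=\lceil4\epsilon^{-2}\log P'\rceil$. For these $P'$ points define
$$\psi_j(y)=\Big(\frac{1+\langle y,y_j\rangle}{2}\Big)^w.$$
We have $\psi_j(y_j)=1$, and $0\le\psi_j(y_i)\le(1-\epsilon^2/4)^w\le1/P'$ for $i\ne j$. So the matrix $(\psi_j(y_i))$ is strictly diagonally dominant, hence invertible.

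By continuity, the polynomials $\psi_j\circ\Psi$ are linearly independent. Counting monomials gives
$$P'\le\big(w(\Delta+1)+1\big)^v\le\big(15\Delta\epsilon^{-2}\log P'\big)^v.$$
The inequality $v\log z\le z/2+v\log(2v)$, with $z=\log P'$, yields $\log P'\le2v\log(30v\Delta/\epsilon^2)$. This also holds for $P'\le2$. Therefore
$$\log P\le\log2+\bar m\log(D+1)+2v\log(30v\Delta/\epsilon^2).$$
Since $1\le m\le D$, this is at most $\omega m\log(e/\epsilon)$ when $C_1$ is large enough. □

**Proof of the upper bound.** Enlarge $C_1$ so that $\omega\ge q\log(eD)$. There are then at most $D^q\le e^\omega$ profiles. For a profile $\mathbf b'$, write $\mathcal C(\mathbf b')=\Theta(\mathbf b')+\mathbb R\mathcal A^*$.

*Noise.* Condition on $\mathfrak X$ and apply Lemma 5 to $\mathbf b'$ with $\mathfrak L=\mathfrak X$. Dudley's bound and Gaussian concentration give an absolute constant $C_2$ such that, except with probability $e^{-3\omega m}$,
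$$\langle\mathcal E,\mathfrak X\mathcal B\rangle\le C_2\eta\sqrt{\omega(m(\mathbf b')+m)}\;\|\mathfrak X\mathcal B\|_{\mathrm F}\qquad\text{for all }\mathcal B\in\mathcal C(\mathbf b').\tag{9}$$

*Curvature.* Let $m(\mathbf b')\le3m$. We claim that, except with probability $e^{-3\omega m}$,
$$\|\mathfrak X\mathcal B\|_{\mathrm F}\ge\tfrac12\sqrt{n/\kappa}\,\|\mathcal B\|_{\mathrm F}\qquad\text{for all }\mathcal B\in\mathcal C(\mathbf b').\tag{10}$$
For a fixed unit $\mathcal B$, the variable $\|\mathfrak X\mathcal B\|_{\mathrm F}$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Its second moment lies in $[n/\kappa,n\kappa]$, and its variance is at most $\kappa$. For $n\ge5\kappa^2$ and $j\ge1$, it follows that
$$\mathbb P\big(\|\mathfrak X\mathcal B\|_{\mathrm F}<\tfrac34\sqrt{n/\kappa}\big)\le e^{-n/(128\kappa^2)},\qquad\mathbb P\big(\|\mathfrak X\mathcal B\|_{\mathrm F}>(1+j)\sqrt{\kappa n}\big)\le e^{-j^2n/2}.$$

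For $j\ge0$, take a net $\mathcal N_j$ of radius $\epsilon_j=2^{-j}/(36\kappa)$ in the unit vectors of $\mathcal C(\mathbf b')$. By Lemma 5, we may assume $\log|\mathcal N_j|\le3\omega m\log(e/\epsilon_j)$. Apply the first tail bound to $\mathcal N_0$, and the second to the normalized differences of pairs in $\mathcal N_j\times\mathcal N_{j-1}$. Since $n\ge C\omega m$, the failure probabilities sum to at most $e^{-3\omega m}$ for large $C$. Telescoping along the nets gives, for every unit $\mathcal B\in\mathcal C(\mathbf b')$,
$$\|\mathfrak X\mathcal B\|_{\mathrm F}\ge\tfrac34\sqrt{n/\kappa}-\sum_{j\ge1}3\epsilon_j(1+j)\sqrt{\kappa n}=\tfrac12\sqrt{n/\kappa}.$$
This proves (10).

*Conclusion.* By a union bound, (9) and (10) hold for all the relevant profiles with probability at least $1-2e^{-2\omega m}\ge1-e^{-\omega m}$. Take $C_0=2C_2^2$.

Let $\mathcal A$ have objective value in (2) at most that of $\mathcal A^*$, and put $\mathcal B=\mathcal A-\mathcal A^*$. Since $m(\mathcal A^*)\le m$, inequality (9) gives
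$$\frac{\|\mathfrak X\mathcal B\|_{\mathrm F}^2}{2n}+\lambda m(\mathcal A)\le\frac{\langle\mathcal E,\mathfrak X\mathcal B\rangle}{n}+\lambda m\le\frac{\|\mathfrak X\mathcal B\|_{\mathrm F}^2}{4n}+\frac\lambda2\big(m(\mathcal A)+m\big)+\lambda m.$$
Hence $m(\mathcal A)\le3m$ and $\|\mathfrak X\mathcal B\|_{\mathrm F}^2\le6n\lambda m$. Now (10) gives $\|\mathcal B\|_{\mathrm F}^2\le24\kappa\lambda m$.

Finally, $m(\cdot)$ is lower semicontinuous, since its sublevel sets are finite unions of closed cones. The sublevel set of the objective just considered is therefore compact, and a minimizer exists. □

**Proof of the lower bound.** Choose $S$ with $|S|=m$ and $\mathbb R^S\subseteq\Theta(\mathbf b)$. Put the prior $\mathbb N(0,(\eta^2/n)\mathbf I)$ on $\mathbb R^S$. Let $\mathbf G$ be the Gram matrix of $\mathfrak X$ on this subspace. The posterior is Gaussian with precision $(n\mathbf I+\mathbf G)/\eta^2$.

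We have $\mathbb E\operatorname{tr}\mathbf G\le\kappa nm$, so $\operatorname{tr}\mathbf G\le8\kappa nm$ with probability at least $7/8$. On this event, the arithmetic–geometric mean inequality bounds the posterior density by $(9\kappa n/(2\pi\eta^2))^{m/2}$.

A ball of squared radius $z$ meets $\mathbb R^S$ in volume at most $(2\pi ez/m)^{m/2}$. For $z=\eta^2m/(400\kappa n)$, its posterior probability is therefore at most $(9e/400)^{m/2}\le1/4$. So any estimator has squared error at most $z$ with prior-averaged probability at most $3/8$. This proves (3). □

## C Proof of Theorem 2

The following construction is the method of types, as used by Chan and Yeung (2002).

**Lemma 6.** *Let $h$ be almost entropic and let $\epsilon>0$. For all large $d$, there is a finite set $\mathcal T$ of tuples whose coordinate projections satisfy*
$$d^{h(W)-\epsilon}\le|\mathcal T_W|\le d^{h(W)+\epsilon}\qquad\text{for every }W.$$
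*Moreover, for $W\subseteq W'$, all fibers of $\mathcal T_{W'}\to\mathcal T_W$ have the same size.*

*Proof.* Choose a finitely valued vector $X$ with rational probabilities whose entropies are within $\epsilon/2$ of $h$. Let $w=\log d+O(1)$ be a multiple of their common denominator. Let $\mathcal T$ consist of the length-$w$ sequences whose empirical distribution is the law of $X$. Regard each as a tuple of coordinate sequences.

Stirling's formula gives $\log|\mathcal T_W|=wH(X_W)+O(\log w)$. Permutations of the $w$ positions act transitively on $\mathcal T$ and commute with the projections, so the fibers have equal sizes. □

**Lower bound on $m$.** Apply Lemma 6 to a maximizer $h$ in (4). For fixed $x_K$, the coordinate $x_I$ takes at most $d^{h(I\mid K)+2\epsilon}$ values on $\mathcal T$, and likewise for $J$. Hence $\mathcal T$ is $d^{2\epsilon}$-thin for every constraint.

In each mode in turn, keep only the $d_k$ most frequent values and relabel them in $[d_k]$. Each step loses a factor of at most $d^\epsilon$. Lemma 1 now gives $m\ge d^{\gamma-(1+M+2q)\epsilon}$ for all large $d$.

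**Upper bound on $m$.** Take a set of size $m$ that is 1-thin for every constraint, and fix its covers. For each rank constraint in turn, keep either the points on covering rows or those on covering columns, whichever are more numerous in total. At least $2^{-q}m$ points remain.

Let $X$ be uniform on these points. Then $H(X_k)\le\log d_k$, and $H(X_J)\le\log b_c$ for each sparsity constraint. For each rank constraint, one of $H(X_I\mid X_K)$ and $H(X_J\mid X_K)$ is at most $\log b_c$.

The functions $W\mapsto H(X_W)/\log d$ are bounded and lie in $\overline{\Gamma}{}^*_M$. All their limit points are feasible in (4). Since $H(X)\ge\log m-q\log2$, we obtain $\limsup\log m/\log d\le\gamma$.

The statement about $\mathfrak R_n$ follows from Theorem 1, because $\omega=d^{o(1)}$. □

## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* A feasible $y$ gives a feasible modular function in (4). Conversely, given a feasible $h$, put $y_k=h(k\mid[k-1])$. These numbers sum to $h(V)$, and submodularity gives $\sum_{k\in J}y_k\le h(J)$ for every $J$. □

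*Proof of Corollary 2.* Let $h$ be feasible, and define $u$ by (6). Orient each edge as $k\to j$ so that $h(j\mid V\setminus\{j,k\})\le\rho_{jk}$. By (7), $u(jk)-u(k)$ is at least the weight of this arc. Subadditivity gives $u(j)\ge\mathrm{in}(j)$ for all $j$. Monotonicity then gives
$$u(V)\ge u(k)+\mathrm{out}(k)\ge\mathrm{in}(k)+\mathrm{out}(k)\qquad\text{for all }k.$$
This proves the upper bound on $\gamma$.

Conversely, fix an orientation. Put $y(W)=\sum_{k\in W}\mathrm{in}(k)$ and $\tau=\max_k\{\mathrm{in}(k)+\mathrm{out}(k)\}$. An arc leaving $k$ enters another vertex, so $\tau\le y(V)$. Define
$$h(W)=\sum_{k\in W}\big(a_k-\mathrm{in}(k)\big)+\min\{y(W),\,y(V)-\tau\}.$$

The first term is modular, and the second is almost entropic. Indeed, for integer parameters, take a uniformly random polynomial of degree less than $y(V)-\tau$ over a large finite field, and give mode $k$ its values at $\mathrm{in}(k)$ points, with all points distinct. The entropies are proportional to the second term. Scaling and limits cover real parameters.

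We have $h(k)\le a_k$, and (6) gives $u(W)=\min\{y(W),\tau\}$. For each arc $k\to j$,
$$u(jk)-u(k)=\min\{\mathrm{in}(j),\,\tau-\mathrm{in}(k)\},$$
which is at least the weight of the arc. So $h$ is feasible by (7), and $h(V)=\sum_ka_k-\tau$. □

## E Proof of Theorem 3

Write $T_W=\bigcup_{k\in W}T_k$. Take all $a_k=1$ in (6). By (5) and (7), the sparsity and rank constraints for the pair $\{j,k\}$ become
$$u(V)-u(jk)\ge f^*([\nu])-f^*(T_j\cup T_k),\tag{11}$$
$$u(jk)-\min\{u(j),u(k)\}\ge f^*(T_j\cup T_k)-\min\{f^*(T_j),f^*(T_k)\}.\tag{12}$$
Each group contains a mode with empty label. Call these modes $o$ and $o'$. For this pair, (11) gives $u(V)\ge f^*([\nu])$. Since $h(V)=M-u(V)$, the inequality in the theorem follows.

**Equality implies that $f$ is almost entropic.** Let $h$ be feasible with $u(V)=f^*([\nu])$. We first show that
$$u(W)=f^*(T_W)\qquad\text{for every }W\subseteq V.\tag{13}$$

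By (11), $u(jk)\le f^*(T_j\cup T_k)$ for every pair. The pair $\{o,o'\}$ gives $u(o)=0$. Hence $u(j)=u(jo)\le f^*(T_j)$ for $j\ne o$, and (12) with $k=o$ gives the reverse inequality. With the singletons determined, (12) gives $u(jk)\ge f^*(T_j\cup T_k)$. So (13) holds when $|W|\le2$.

If $|W|\ge3$, then $W$ contains two modes $j,k$ of the same group. That group has a mode $l$ with $T_l=T_j\cup T_k$. By the cases already proved,
$$u(jl)=u(kl)=u(l)=u(jk).$$
Submodularity and monotonicity show that adding $j$ or $k$ to a set containing $l$ does not change $u$. In particular $u(jkl)=u(jk)$, so adding $l$ to a set containing $j$ and $k$ does not change $u$ either. We may therefore replace $j,k$ by $l$ in $W$ without changing $u(W)$ or $T_W$. Induction on $|W|$ proves (13).

Identify $[\nu]$ with the set $B$ of modes whose labels are singletons. The function $h_0(T)=h(T\mid V\setminus B)$ on $B$ is almost entropic. By (6) and (13),
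$$h_0(T)=|T|-f^*([\nu])+f^*([\nu]\setminus T)=f(T)+\sum_{i\in T}\big(1-f(i)\big).$$
Thus $h_0$ and $f$ have the same tight part, which is almost entropic by (F3). The polymatroid $f$ is the sum of its tight part and a modular function, so it is almost entropic too.

**If $f$ is almost entropic, equality holds.** Take $\mathcal T$ from Lemma 6 for $f$. Identify each coordinate projection $\mathcal T_{\{i\}}$ with a cyclic group $G_i$. Consider arrays with one entry $Z_{k,i}\in G_i$ for each $k\in V$ and $i\in T_k$, and define
$$X_i=\sum_{k:\,i\in T_k}Z_{k,i}.$$
Let $Z$ be uniform among the arrays with $(X_1,\dots,X_\nu)\in\mathcal T$. Give mode $k$ the variable $Z_k=(Z_{k,i})_{i\in T_k}$.

Fix $W\subseteq V$ and condition on $Z_{V\setminus W}$. This determines $X_i$ for $i\notin T_W$. It leaves exactly $|\mathcal T|/|\mathcal T_{[\nu]\setminus T_W}|$ allowed values of $X_{T_W}$. The map $Z_W\mapsto X_{T_W}$ is a translate of a surjective group homomorphism, so all these values have equally many preimages. Counting them gives
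$$H(Z_W\mid Z_{V\setminus W})=\sum_{k\in W}\sum_{i\in T_k}\log|G_i|-\sum_{i\in T_W}\log|G_i|+\log\frac{|\mathcal T|}{|\mathcal T_{[\nu]\setminus T_W}|}.$$

Divide the entropy function of $Z$ by $\log d$, and pass to a limit point as $d\to\infty$ and $\epsilon\to0$. With $\alpha_k=\sum_{i\in T_k}f(i)\le1$, we obtain an almost entropic $h_1$ such that
$$h_1(k)\le\alpha_k,\qquad h_1(W\mid V\setminus W)=\sum_{k\in W}\alpha_k-f^*(T_W).$$

Set $h(W)=h_1(W)+\sum_{k\in W}(1-\alpha_k)$. This function is almost entropic and has $h(k)\le1$. Its associated $u$ satisfies (13), so (11) and (12) hold with equality. Hence $h$ is feasible, and $h(V)=M-f^*([\nu])$. □

## F Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Take $\nu=4$, which is allowed for every $M\ge8$. The polymatroids with $\sum_if(i)\le1$ form a polytope. On it, the parameters (5) and the value $M-f^*([4])$ are piecewise linear in $f$.

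Suppose that $\gamma_M$ were piecewise linear with finitely many polyhedral pieces. By Theorem 3, the set
$$\mathcal Q=\Big\{f\in\overline{\Gamma}{}^*_4:\ \sum_if(i)\le1\Big\}$$
would be a finite union of sets defined by finitely many linear inequalities. Since $\mathcal Q$ is compact, taking closures writes it as a finite union of polytopes. Since it is convex, it is then a polytope. But $\mathcal Q$ generates the cone $\overline{\Gamma}{}^*_4$, which contradicts (F2).

For the second claim, pass to exponents of $d$. Sums become maxima, products become sums, and powers become scalar multiples. Every expression of the stated kind therefore has a piecewise linear exponent with finitely many pieces. □

*Proof of Corollary 4.* Let $f$ be an integer-valued set function on $[\nu]$. The case $\nu=1$ is trivial, so assume $\nu\ge2$. Finitely many inequalities determine whether $f$ is a polymatroid. If it is not, then it is not almost entropic.

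Otherwise divide $f$ by $1+\sum_if(i)$, which does not affect membership in the cone. Take $M=2^{\lceil\nu/2\rceil}+2^{\lfloor\nu/2\rfloor}$, form the rational parameters (5), and put $z=M-f^*([\nu])$. By Theorem 3, $\gamma_M(\sigma,\rho)\ge z$ exactly when $f$ is almost entropic. An algorithm for this comparison would contradict (F4). □
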